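# Where only light gets through: An exponential quantum advantage for following geodesics on data

Claude

*Autonomous unpublished manuscript*

**Wave packets driven by a graph Laplacian travel along geodesics of the manifold that carries the data. We prove that this process can do something no efficient classical algorithm can. Given query access to a sparse random geometric graph and coordinates near one point, a quantum computer follows a geodesic from that point at a cost polynomial in the degree, log N and the geometric condition numbers. On explicit four-dimensional manifolds this cost is polylogarithmic in the number N of samples, while every classical algorithm needs $N^{1/2-o(1)}$ queries. The lower bound is unconditional. It holds even if the manifold is known and the positions of 99% of the samples are disclosed.**

Much of what we can learn about the shape of a dataset comes from letting a random walker explore its neighbourhood graph. Kumar and Sarovar [1] proposed sending a wave instead. They showed that a coherent state, evolved by the square root of the graph Laplacian, follows a geodesic, and they argued that quantum dynamics sees geometry which Markov dynamics misses. However, their waves are simulated by ordinary matrix computations, and what they recover is a classical ray. Could a sufficiently clever walker follow the same ray as cheaply as a quantum wave does?

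We show that it cannot. Picture a long pipe whose cross-section is stirred by a chaotic current. A walker can estimate how far along the pipe it is, but nothing tells it where it is in the cross-section. The current carries it sideways and amplifies the randomness of its steps. Suitably aimed light moves against the current and keeps its place in the cross-section. Below, this picture is realized by a Riemannian metric, and the walker is replaced by an arbitrary classical algorithm.

The general setting is a closed, connected Riemannian manifold $\mathcal M$ of dimension $\nu\ge2$, with distance $d$. Draw $x_1,\dots,x_N$ independently from a smooth density $\mathsf p$, and join each pair independently with probability
$$
\frac DN\,k_\epsilon(x_i,x_j),\qquad k_\epsilon=e^{-\rho^2/4\epsilon}. \tag{1}
$$
Here $\rho$ is $d$ or a symmetric proxy for it, such as the chordal distance of an isometric embedding. This is the Gaussian kernel graph after random sparsification, also called a soft random geometric graph [3, 4].

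Let $\gamma:[0,T]\to\mathcal M$ be a unit-speed geodesic. We say that the instance has *complexity at most* $\Lambda\ge2$ if:

1. The time $T$, the volume, the inverse injectivity radius, $\|\nabla^j\mathrm{Rm}\|_\infty$ for $j\le5$, $\|\mathsf p\|_{C^3}$ and $\|1/\mathsf p\|_\infty$ are at most $\Lambda$.
2. $|\rho^2-d^2|\le\Lambda d^4$ and $\rho\ge\min(d,1)/\Lambda$.
3. Jacobi fields along $\gamma$ satisfy $|J(t)|+|J'(t)|\le\Lambda(|J(0)|+|J'(0)|)$.

The third condition says that the endpoint is a well-conditioned function of the initial data. The geodesic may run past the injectivity radius and through conjugate points.

A *query* to vertex $i$ returns its list of neighbours. If $d(x_i,\gamma(0))<1/\Lambda$, it also returns the normal coordinates $\eta(x_i)\in\mathbb R^\nu$ centred at $\gamma(0)$, with first axis along $\dot\gamma(0)$. These are the two ingredients of the propagation in [1]: a graph, and local coordinates in which to prepare a state. A quantum algorithm may query in superposition. The task is to **output a vertex close to $\gamma(T)$**.

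Let $P$ be the random walk matrix of the graph, and put $\Delta_{\epsilon,N}=(I-P)/\epsilon$ and $U^t=e^{-\mathrm it\sqrt{\Delta_{\epsilon,N}}}$. We encode a function $u$ on the vertices as the quantum state proportional to $\sum_i\sqrt{\deg(i)}\,u(i)|i\rangle$. In this encoding $U^t$ is unitary.

> **Algorithm 1.**
> 1. Set $h=\epsilon^{1/(\nu+6)}$.
> 2. Prepare the state encoding $\psi_h=\exp(\mathrm i\eta_1/h-|\eta|^2/2h)$, taken to be zero outside the chart.
> 3. Apply $U^T$.
> 4. Measure, and return the vertex found.

**Theorem 1.** *There is $K=K(\nu)$ with the following property. Suppose that the instance has complexity at most $\Lambda$, that $\epsilon\le\Lambda^{-K}$, and that $\epsilon^{-K}\log N\le D\le N$. Then, with probability at least $1-1/N$ over the graph, a quantum computer can run Algorithm 1 with at most $D^K$ queries and gates, and it returns a vertex $i$ with $d(x_i,\gamma(T))<1/\Lambda$ with probability at least $0.9$.*

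For the lower bound we construct, for each $L\ge1$, two compact quotients $\mathcal M_0,\mathcal M_1$ of $PSL_2(\mathbb R)\times\mathbb R$ with one fixed left-invariant metric (SM, Section III.A). Each is a closed pipe of length $L$ with a distinguished geodesic $\gamma$. With uniform sampling, $\rho=d$ and $T\le\sqrt2L$, their complexity is $O(L)$. At time $\sqrt2L$ the geodesic has returned to its starting point on $\mathcal M_0$, and is a fixed positive distance from it on $\mathcal M_1$.

Removing a slab that holds 1% of the volume leaves the same manifold with boundary in both cases. We call this the *visible region*. It contains the chart.

**Theorem 2.** *Let $N\to\infty$ with $L=(\log N)^3$, $\epsilon\le(\log N)^{-4}$, $D\ge1$ and $D/\epsilon=N^{o(1)}$. Consider any randomized classical algorithm that makes $Q=o(\sqrt N/D)$ queries. It may know both manifolds, and each query to a vertex in the visible region may also return its exact position. Probabilities are over the graph and the algorithm.*

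*(a) On $\mathcal M_0$, with $T=L/\sqrt2$ and $\delta\le1$, the algorithm outputs a vertex within distance $\delta$ of $\gamma(T)$ with probability at most $C\delta^3+o(1)$, where $C$ is a constant.*

*(b) Its output distributions on $\mathcal M_0$ and $\mathcal M_1$ differ by $o(1)$ in total variation.*

Now take $\Lambda=O(L)$, $\epsilon=\Lambda^{-K}$ and $D=\epsilon^{-K}\log N$, so that both theorems apply.

**Corollary.** *On these graphs of polylogarithmic degree, finding a sample within a small fixed distance of $\gamma(T)$ takes $(\log N)^{O(1)}$ quantum time and at least $\sqrt N/(\log N)^{O(1)}$ classical queries. The same holds for deciding whether the geodesic closes at time $\sqrt2L$.*

For the decision problem, run Algorithm 1 with $T=\sqrt2L$ and check whether its output lies in the chart. The two manifolds have first Betti numbers 7 and 5, so this also distinguishes their topology.

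This is a separation in query complexity, and it assumes coherent access to the graph. Some positions must be hidden: if $\rho$ could be evaluated on every pair, a classical algorithm could subsample and simulate the wave. We have not optimized $K$, and dimensions two and three remain open. Within this model, the propagator of [1] extracts geometric information that no classical procedure obtains at comparable cost.

---

# Supplementary material

## I. OVERVIEW OF SUPPLEMENTARY MATERIALS

Section II proves Theorem 1, through a quantum-classical correspondence on the sparse graph whose constants are polynomial in $\Lambda$.

Section III proves Theorem 2. A classical algorithm may steer, backtrack, and send out branches to locate the vertices it has reached, so analysing a single random walk is not enough. We give the algorithm every vertex's position along the pipe for free. We then show that every long path forgets the cross-sectional position, and that a forest with at most $N$ vertices cannot protect that information by branching.

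Section IV discusses earlier work.

## II. METHODS AND THEORY

### II.A. Notation

In this section $C$ depends only on $\nu$, and both $a\lesssim b$ and $a=O(b)$ mean $|a|\le\Lambda^Cb$. The hypotheses of Theorem 1 are in force, with $K$ sufficiently large. Put $Z=(4\pi\epsilon)^{\nu/2}$ and
$$
\Delta_{\mathsf p}u=-\mathsf p^{-2}\operatorname{div}(\mathsf p^2\nabla u),\qquad 
\|u\|^2=\int|u|^2\mathsf p^2,\qquad 
\|u\|_N^2=\frac1{NDZ}\sum_i\deg(i)|u(x_i)|^2 .
$$
The matrix $\Delta_{\epsilon,N}$ is self-adjoint and nonnegative for $\|\cdot\|_N$. Lipschitz norms include the supremum norm.

### II.B. Quantum and classical dynamics on a sparse graph

**Proposition 1.** *With probability at least $1-1/N$, the following hold. All degrees lie in $[1,D]$, we have $\|\psi_h\|_N\gtrsim h^{\nu/4}$, and the distribution proportional to $\deg(i)|U^T\psi_h(i)|^2$ gives mass $O(h)$ to the vertices with $d(x_i,\gamma(T))\ge1/\Lambda$.*

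The proof uses two lemmas. The first is the usual consistency estimate [5], made uniform over test functions.

**Lemma 1.** *With probability at least $1-1/N$, all degrees lie in $[1,D]$ and, for all $u$,*
$$
\max_i|\Delta_{\epsilon,N}u(x_i)-\Delta_{\mathsf p}u(x_i)|\lesssim\sqrt\epsilon\,\|u\|_{C^3},\qquad
\big|\|u\|_N^2-\|u\|^2\big|\lesssim\sqrt\epsilon\,\|u\|_{\rm Lip}^2 .
$$

*Proof.* A packing argument shows that the diameter is $O(1)$. Let $v=v(x,x')$ be a shortest vector with $\exp_xv=x'$. For $|v|\le\epsilon^{1/3}$,
$$
k_\epsilon(x,x')\,\mathsf p(x')\,dx'=e^{-|v|^2/4\epsilon}\big(\mathsf p(x)+\nabla\mathsf p(x)\cdot v+O(|v|^2+|v|^4/\epsilon)\big)\,dv .
$$
Elsewhere $k_\epsilon\le\exp(-\epsilon^{-1/3}/4\Lambda^2)$, which is negligible. The integrals of $1$, $v$, $v\otimes v$ and $|v|^3$ against $Z^{-1}k_\epsilon(x,\cdot)\mathsf p$ are therefore
$$
\mathsf p+O(\epsilon),\qquad 2\epsilon\nabla\mathsf p+O(\epsilon^{3/2}),\qquad 2\epsilon\mathsf pI+O(\epsilon^{3/2}),\qquad O(\epsilon^{3/2}). \tag{2}
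$$

Let $f$ be a component of one of these four functions. Given $x_i$, the sum $(DZ)^{-1}\sum_{j\sim i}f(v(x_i,x_j))$ has $N-1$ independent terms. Each is $O(1/DZ)$ and is nonzero with probability at most $D/N$. The mean of the sum is $1-1/N$ times the corresponding integral. By Bernstein's inequality, the deviation is $O(Z^{-1}\sqrt{\log N/D})\le\epsilon^2$ outside probability $N^{-3}$. So (2) also holds for the empirical sums, at every vertex.

In particular, $\deg(i)=DZ(\mathsf p(x_i)+O(\epsilon))\in[1,D]$. Taylor's formula along minimizing geodesics gives
$$
(Pu-u)(x_i)=-\epsilon\Delta_{\mathsf p}u(x_i)+O(\epsilon^{3/2}\|u\|_{C^3}),
$$
which is the first estimate.

For the second, partition $\mathcal M$ into $O(\epsilon^{-\nu})$ cells of diameter at most $\epsilon$. By Hoeffding's inequality, outside probability $N^{-2}$ each cell has empirical mass within $O(\sqrt{\log N/N})$ of its true mass. Hence $N^{-1}\sum f(x_i)=\int f\mathsf p+O(\epsilon\|f\|_{\rm Lip})$ for every Lipschitz $f$. Take $f=\mathsf p|u|^2$ and use the degree estimate. ∎

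The second lemma constructs a Gaussian beam [6]. Write $d_t=d(\cdot,\gamma(t))$ and $G_t=h^{-\nu/4}\exp(-d_t^2/\Lambda^Ch)$, with $C$ sufficiently large. Then $\|G_t\|\lesssim1$.

**Lemma 2.** *There is a smooth function $u$ on $[0,T]\times\mathcal M$ with $\|u(t)\|=1+O(\sqrt h)$ and $\|u(t)\|_{C^3}\lesssim h^{-\nu/4-3}$, such that, pointwise,*
$$
h|(\partial_t^2+\Delta_{\mathsf p})u|+|\mathrm ih\partial_tu-u|+|h^2\partial_t^2u+u|+d_t|u|\lesssim\sqrt h\,G_t . \tag{3}
$$
*Moreover $|u(0)-\alpha_0\psi_h|\lesssim\sqrt h\,G_0$, where $\alpha_0=(\pi h)^{-\nu/4}/\mathsf p(\gamma(0))$.*

*Proof.* Use Fermi coordinates $(s,y)$ along $\gamma$. For each $t$, $w=(s-t,y)$ is a chart on a ball $|w|<r$ with $r\gtrsim1$, and the metric has $C^3$ norm $O(1)$ in it. If $R(s)$ is the curvature matrix in the Jacobi equation, then
$$
g^{ss}=1+y\cdot R(s)y+O(|y|^3),\qquad g^{sa}=O(|y|^2),\qquad g^{ab}=\delta^{ab}+O(|y|^2).
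$$

Solve the matrix equation $J''+RJ=0$ with $J(0)=I$ and $J'(0)=\mathrm iI$. By assumption $\|J\|+\|J'\|\lesssim1$. The conserved Wronskians are
$$
J^{\mathsf T}J'-J'^{\mathsf T}J=0,\qquad J^*J'-J'^*J=2\mathrm iI .
$$
The second gives $|v|^2\le|Jv||J'v|$, so $\|J^{-1}\|\le\|J'\|$. Thus $B=J'J^{-1}$ is symmetric and $O(1)$, it solves $B'+B^2+R=0$, and $\operatorname{Im}B=(JJ^*)^{-1}\succeq\Lambda^{-C}I$.

With a cutoff $\chi$ supported in the unit ball and equal to one on the ball of radius $1/2$, set
$$
u=\chi(w/r)\,\alpha(t)e^{\mathrm i\phi/h},\qquad 
\phi=w_1+\tfrac{\mathrm i}2w_1^2+\tfrac12y\cdot B(t)y,\qquad 
\alpha=\frac{(\pi h)^{-\nu/4}}{\mathsf p(\gamma(t))\sqrt{\det J(t)}},
$$
using a continuous branch of the square root. Then
$$
e^{-\mathrm i\phi/h}(\partial_t^2+\Delta_{\mathsf p})(\alpha e^{\mathrm i\phi/h})
=\frac{\alpha}{h^2}(\nabla\phi\cdot\nabla\phi-\phi_t^2)+\frac{\mathrm i}h\big(2\phi_t\alpha'+(\phi_{tt}+\Delta_{\mathsf p}\phi)\alpha\big)+\alpha'' .
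$$
The first bracket is $y\cdot(B'+B^2+R)y+O(|w|^3)=O(|w|^3)$. At $w=0$ the second equals
$$
-2\alpha'-\big(\operatorname{tr}B+2(\log\mathsf p\circ\gamma)'\big)\alpha=0,
$$
so it is $O(|\alpha||w|)$. Also $\phi_t=-1+O(|w|)$, and derivatives of the cutoff are $O(|w|^3)$. Since $|w|^m|\alpha e^{\mathrm i\phi/h}|\lesssim h^{m/2}G_t$ for $m\le3$, we obtain (3).

The $C^3$ bound follows by differentiation. The norm is a Gaussian integral, with $\det\operatorname{Im}B=|\det J|^{-2}$. Finally, at $t=0$ we have $\eta=w+O(|w|^3)$, because both charts have the same axes and vanishing Christoffel symbols at the origin. The exponents of $u(0)$ and $\psi_h$ thus differ by $O(|w|^3/h)$ on $|w|\le r/2$. Elsewhere $u(0)$ and $\alpha_0\psi_h$ are each $O(\sqrt h\,G_0)$. ∎

*Proof of Proposition 1.* Work on the event of Lemma 1. Since $\sqrt\epsilon=h^{\nu/2+3}$, we have $\|G_t\|_N\lesssim1$ and $\|u(t)\|_N=1+O(\sqrt h)$. With $H=\sqrt{\Delta_{\epsilon,N}}$ and $f=(\partial_t^2+H^2)u$, the two lemmas also give $h\|f\|_N\lesssim\sqrt h$.

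Because $H\ge0$,
$$
\|(hH-1)u\|_N\le\|(h^2H^2-1)u\|_N\le h^2\|f\|_N+\|h^2\partial_t^2u+u\|_N\lesssim\sqrt h .
$$
Hence $\tilde u=\frac h2(\mathrm i\partial_t+H)u$ satisfies $\|\tilde u-u\|_N\lesssim\sqrt h$. It also solves $(\partial_t+\mathrm iH)\tilde u=\frac{\mathrm ih}2f$. Duhamel's formula and unitarity give
$$
\|\alpha_0U^T\psi_h-u(T)\|_N\lesssim\sqrt h .
$$
In particular $\|\alpha_0\psi_h\|_N=1+O(\sqrt h)$. Where $d_T\ge1/\Lambda$, we have $|u(T)|\le\Lambda d_T|u(T)|\lesssim\sqrt h\,G_T$. The claims follow. ∎

### II.C. Implementation on a quantum computer

*Proof of Theorem 1.* Work on the event of Proposition 1.

**Initial state.** Start from $N^{-1/2}\sum_i|i\rangle$ and make a query. Rotate an ancilla so that its accepting amplitude is $\sqrt{\deg(i)/D}\,\psi_h(x_i)$, and undo the query. Acceptance produces the required state and has probability $Z\|\psi_h\|_N^2\ge\epsilon^C$.

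**Propagator.** The isometry $V|i\rangle=\deg(i)^{-1/2}\sum_{j\sim i}|i,j\rangle$ costs two queries and $(D\log N)^{C}$ gates: read the list, prepare the superposition over it, and erase the list. Let $\mathsf S$ swap the two registers. Then $S=V^*\mathsf SV$ is the matrix $P$ in our encoding, and
$$
V^*\big((2VV^*-I)\mathsf S\big)^mV=\mathsf T_m(S),
$$
where $\mathsf T_m$ is the Chebyshev polynomial [7, 8].

We must apply $F(S)$, where $F(\cos\theta)=e^{-\mathrm i\omega|\sin(\theta/2)|}$ and $\omega=T\sqrt{2/\epsilon}$. This function is $\omega/2$-Lipschitz in $\theta$. Writing $F=\sum c_m\mathsf T_m$, Parseval's identity gives $\sum m^2|c_m|^2\le\omega^2$. Therefore
$$
\sum_m|c_m|\le1+2\omega,\qquad \sum_{m>M}|c_m|\le\omega/\sqrt M .
$$
Truncating at $M=\lceil10^4\omega^2\rceil$ costs at most $0.01$ in operator norm. A linear combination of unitaries [8] applies the truncated sum with $O(M)$ uses of $V$ and $V^*$. It succeeds with probability at least $0.98(1+2\omega)^{-2}$, and success is flagged.

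**Measurement.** Repeat both steps until they succeed together. With probability $0.99$ this takes at most $\epsilon^{-C}$ trials. Inverse polynomial precision suffices throughout, so the coordinates need only $O(\log N)$ bits. Since $1/\epsilon$ and $\log N$ are at most $D$, the total cost is at most $D^C$. For large $K$, the $O(h)$ mass in Proposition 1 is below $0.01$, and the output is correct with probability at least $0.9$. ∎

## III. LIMITS OF CLASSICAL ALGORITHMS

In this section the hypotheses of Theorem 2 are in force and $N$ is large. The constants $c,C$, and those in $O(\cdot)$, depend only on the fixed geometry chosen next.

### III.A. Model manifolds

Let $\mathsf G=PSL_2(\mathbb R)$. Declare the basis
$$
X=\begin{pmatrix}1/2&0\\0&-1/2\end{pmatrix},\qquad E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad F=\begin{pmatrix}0&0\\1&0\end{pmatrix}
$$
of its Lie algebra $\mathfrak g$ to be orthonormal. With $a_s=e^{sX}$, we have $\mathrm{Ad}(a_s)=\operatorname{diag}(1,e^s,e^{-s})$ in this basis.

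Fix a closed hyperbolic surface of genus two and a connected double cover of it. The unit tangent bundle of the cover is a compact quotient $Y=\Gamma\backslash\mathsf G$, with Haar probability measure $dy$. The deck involution $\sigma$ acts freely on $Y$ and commutes with right translations.

Give $Y\times\mathbb R$, with points $(y,z)$, the metric for which the left-invariant fields
$$
X,\quad E,\quad F,\quad \partial_z+X
$$
are orthonormal. We call $z$ the *height*. Its gradient is $\partial_z+X$, whose component $X$ generates an Anosov flow. This is the current of the main text. Define
$$
\mathcal M_b=(Y\times\mathbb R)\big/\big((y,z+L)\sim(\sigma^by,z)\big),\qquad b\in\{0,1\}.
$$
The visible region is $Y\times\{|z|\le0.495L\}$. The space $H^1(Y;\mathbb R)$ has dimension 6 and its $\sigma$-invariant part has dimension 4, which gives the Betti numbers 7 and 5.

The field $\xi=\partial_z/\sqrt2$ is a unit Killing field, so its orbits are geodesics. Fix $y^*\in Y$ and take
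$$
\gamma(t)=(y^*,t/\sqrt2).
$$

This geodesic is well-conditioned. Along any geodesic $\tilde\gamma$, the quantities $|\dot{\tilde\gamma}|$ and $\langle\dot{\tilde\gamma},\xi\rangle$ are constant, hence so is $|\dot{\tilde\gamma}-\xi|$. If the initial data of $\tilde\gamma$ are within $\tau$ of those of $\gamma$, this constant is $O(\tau)$. Translating $\tilde\gamma(t)$ down by $t/\sqrt2$ then gives a curve of speed $O(\tau)$. Since $\nabla\xi$ is bounded, the two geodesics stay within $O(\tau(1+t))$ in position and velocity. Letting $\tau\to0$ shows that Jacobi fields grow at most linearly.

The curvature bounds and injectivity radius are uniform in $L\ge1$, and the volume is proportional to $L$. So the complexity is $O(L)$, as claimed.

### III.B. The law of one edge

Parametrize a neighbourhood of the identity in $\mathsf G\times\mathbb R$ by
$$
\Theta(W,\zeta)=(a_{\zeta/2}e^Wa_{\zeta/2},\,\zeta),\qquad W\in\mathfrak g,\ \zeta\in\mathbb R .
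$$
Its differential at the origin is an isometry, and $\Theta(W,\zeta)^{-1}=\Theta(-W,-\zeta)$. Near the origin, $\rho^2(x,x\Theta(W,\zeta))$ is therefore a smooth even function, independent of $x$, of the form
$$
|W|^2+\zeta^2+O\big((|W|+|\zeta|)^4\big). \tag{4}
$$

Put $r=\epsilon^{1/3}$. Let $\chi:\mathfrak g\to[0,1]$ be a smooth even cutoff, supported in the unit ball and equal to one near zero. Multiply $k_\epsilon$ by $\chi(W/r)1_{|\zeta|\le r}$ to obtain a symmetric kernel $\tilde k$. Then $0\le k_\epsilon-\tilde k\le e^{-c\epsilon^{-1/3}}\le N^{-3}$. The two graphs can be coupled to agree with probability $1-o(1)$, and we use $\tilde k$ from now on.

Draw a step from the measure proportional to $\tilde k(x,\cdot)$. The law of $(W,\zeta)$ does not depend on $x$. On its support, the remainder in (4) has gradient $O(r^3)=O(\epsilon)$. Haar measure is bi-invariant, so given $\zeta$ the density of $W$ is proportional to
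$$
\chi(W/r)\exp\big(-|W|^2/4\epsilon+O(|W|)\big).
$$
Consequently, conditionally on $\zeta$ and uniformly in $|\zeta|\le r$,
$$
|\mathbb EW|\le C\epsilon,\qquad c\epsilon I\preceq\mathbb E(W\otimes W)\preceq C\epsilon I,\qquad \mathbb E|W|^m\le C_m\epsilon^{m/2}. \tag{5}
$$

Let $\kappa_\zeta(y,y')$ be the conditional density of $ya_{\zeta/2}e^Wa_{\zeta/2}$ with respect to $dy'$. It has $C^3$ norm at most $\epsilon^{-C}$ and satisfies
$$
\kappa_\zeta(y,y')=\kappa_{-\zeta}(y',y)=\kappa_\zeta(\sigma y,\sigma y').
$$
In particular it integrates to one in either variable.

### III.C. Loss of information along a path

The next bound holds for every sequence of height increments, however long it is and however often it reverses direction.

**Proposition 2.** *If $|\zeta_j|\le r$ and $|\zeta_1+\dots+\zeta_n|\ge\ell\ge1$, then the composed kernel satisfies*
$$
\sup_{y,y'}\big|(\kappa_{\zeta_1}\cdots\kappa_{\zeta_n})(y,y')-1\big|\le\epsilon^{-C}\exp\Big(-\frac{c\,\ell}{\log(1/\epsilon)}\Big).
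$$

We use exponential mixing of the geodesic flow (Ratner [9]). Combined with the Cartan decomposition, it gives $\beta\in(0,1]$ such that, for all $g\in\mathsf G$ and $f_1,f_2\in C^3(Y)$,
$$
\Big|\int f_1(y)f_2(yg)\,dy-\int f_1\int f_2\Big|\le C\|g\|^{-\beta}\|f_1\|_{C^3}\|f_2\|_{C^3}. \tag{6}
$$

It remains to show that the product of the steps is a large matrix. Lift the steps to $SL_2(\mathbb R)$, and let $\pi(g)f(x)=f(xg)$ be the unitary action on $L^2(\mathbb R^2)$.

**Lemma 3.** *There are $\mathsf v_0\in(0,1/3)$ and $c>0$ with the following property. Let $W_1,\dots,W_n$ be independent, satisfy (5), and have $|W_j|\le1$. Let $\tilde W_j=\mathrm{Ad}(a_{s_j})W_j$, where*
$$
\epsilon\sum_je^{2s_j}=\epsilon\sum_je^{-2s_j}=\mathsf v\le3\mathsf v_0 .
$$
*Then $\|\mathbb E\,\pi(e^{\tilde W_1}\cdots e^{\tilde W_n})\|\le1-c\mathsf v$.*

*Proof.* We apply Schur's test with a weight that is homogeneous of degree $-1$ on $\mathbb R^2\setminus\{0\}$. For such functions, $\|\cdot\|_m$ denotes the $C^m$ norm on the unit circle. Note that $\|\pi(g)\varphi\|_0\le\|g\|\|\varphi\|_0$. Elements of $\mathfrak g$ act as vector fields.

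*Step 1: expansion.* Put $\mathsf v_j=\epsilon e^{2|s_j|}$, so that $\sum\mathsf v_j\le2\mathsf v$. We have $|\mathbb E\tilde W_j|\le C\mathsf v_j$ and, for $|t|\le1$,
$$
|\tilde W_j|+\|e^{t\tilde W_j}-I\|\le Ce^{|s_j|}|W_j| .
$$
Let $\mathcal K_j=\mathbb E\,\pi(e^{\tilde W_j})$ and $\mathcal L_j=\mathbb E(\tilde W_j+\frac12\tilde W_j^2)$. Taylor's formula and (5) give
$$
\|(\mathcal K_j-1)\varphi\|_0\le C\mathsf v_j\|\varphi\|_2,\quad 
\|(\mathcal K_j-1-\mathcal L_j)\varphi\|_0\le C\mathsf v_j^{3/2}\|\varphi\|_3,\quad 
\|\mathcal L_j\varphi\|_2\le C\mathsf v_j\|\varphi\|_4 .
$$
To remove the drift $\bar W=\sum\mathbb E\tilde W_j=O(\mathsf v)$, append the unitary $\mathcal K_{n+1}=\pi(e^{-\bar W})$. It obeys the same bounds with $\mathsf v_{n+1}=\mathsf v$ and $\mathcal L_{n+1}=-\bar W$. It suffices to bound $\mathcal K=\mathcal K_1\cdots\mathcal K_{n+1}$.

Positivity, together with the first bound for $\varphi=1/|x|$, shows that $\mathcal K_j$ increases $\|\cdot\|_0$ by a factor of at most $1+C\mathsf v_j$. Telescoping gives $\|(\mathcal K_1\cdots\mathcal K_j-1)\varphi\|_0\le C\mathsf v\|\varphi\|_2$. Insert these bounds into $\mathcal K-1=\sum_j\mathcal K_1\cdots\mathcal K_{j-1}(\mathcal K_j-1)$ to obtain
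$$
\|\mathcal K\varphi-\varphi-\mathsf v\mathcal Q\varphi\|_0\le C\mathsf v^{3/2}\|\varphi\|_4,\qquad \mathcal Q=\frac1{2\mathsf v}\sum_{j\le n}\mathbb E\tilde W_j^2 . \tag{7}
$$
Taking the adjoint reverses the order and the signs of the steps. So $\mathcal K^*$ satisfies (7) with the same $\mathcal Q$.

*Step 2: the weight.* Write $\mathcal Q=\sum\Sigma_{ab}X_aX_b$ with $(X_a)=(X,E,F)$ and $\Sigma$ symmetric. By (5), $\Sigma$ is comparable to $\operatorname{diag}(n\epsilon/\mathsf v,1,1)$, and $n\epsilon\le\mathsf v$ by Cauchy–Schwarz. Thus $\Sigma$ lies in the compact set
$$
c\operatorname{diag}(0,1,1)\preceq\Sigma\preceq CI .
$$
On functions of degree $-1$ the group preserves the $L^2$ norm over the circle, so each $X_a$ is skew-adjoint there. The fields $E=x_1\partial_2$ and $F=x_2\partial_1$ have angular components $\cos^2\theta$ and $-\sin^2\theta$, which have no common zero. Hence $\mathcal Q$ is a real, self-adjoint, elliptic operator on the circle, and
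$$
\langle\mathcal Q\varphi,\varphi\rangle\le-c\big(\|E\varphi\|_{L^2}^2+\|F\varphi\|_{L^2}^2\big).
$$
Its top eigenvalue has a smooth positive eigenfunction. That eigenvalue is strictly negative, because a function killed by $E$ and $F$ is constant, and a constant of degree $-1$ is zero.

The pointwise inequality $\mathcal Q\varphi<0$ persists for nearby $\Sigma$. By compactness there is a finite family of smooth positive weights, one of which always satisfies $\mathcal Q\varphi\le-2c\varphi$. For small $\mathsf v_0$, (7) then gives $\mathcal K\varphi\le(1-c\mathsf v)\varphi$ and $\mathcal K^*\varphi\le(1-c\mathsf v)\varphi$. By homogeneity these hold on all of $\mathbb R^2\setminus\{0\}$.

*Step 3: Schur's test.* Cauchy–Schwarz gives $|\mathcal Kf|^2\le(\mathcal K\varphi)\,\mathcal K(|f|^2/\varphi)$. Integrating,
$$
\int|\mathcal Kf|^2\le(1-c\mathsf v)\int(\mathcal K^*\varphi)\frac{|f|^2}{\varphi}\le(1-c\mathsf v)^2\int|f|^2. \qquad∎
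$$

*Proof of Proposition 2.* Let $g_j=a_{\zeta_j/2}e^{W_j}a_{\zeta_j/2}$ be the independent steps, and let $g=g_2\cdots g_{n-1}$. With $s_j=\zeta_2+\dots+\zeta_{j-1}+\zeta_j/2$,
$$
g=\Big(\prod_{j=2}^{n-1}e^{\mathrm{Ad}(a_{s_j})W_j}\Big)\,a_{\zeta_2+\dots+\zeta_{n-1}} .
$$
Consecutive $s_j$ differ by at most $r\le1/4$, and $|s_{n-1}-s_2|\ge\ell-1$.

For an interval $I$ of indices put
$$
\mathsf v(I)=\epsilon\Big(\sum_{j\in I}e^{2s_j}\sum_{j\in I}e^{-2s_j}\Big)^{1/2}.
$$
A singleton has $\mathsf v=\epsilon<\mathsf v_0$, and appending the next index multiplies $\mathsf v$ by at most $1+e^{2r}\le3$. Split the indices greedily into complete blocks with $\mathsf v_0\le\mathsf v(I)\le3\mathsf v_0$, followed by at most one incomplete block.

For $i,j$ in the same block, $\epsilon e^{|s_i-s_j|}\le\mathsf v(I)\le1$. So the number $m$ of complete blocks satisfies
$$
(m+1)\big(\log(1/\epsilon)+1\big)\ge\ell-1 .
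$$

Adding a constant to all $s_j$ in a block conjugates its averaged operator by a unitary. Choose the constant that makes the two sums in $\mathsf v(I)$ equal. Lemma 3 and independence give $\|\mathbb E\,\pi(g)\|\le(1-c\mathsf v_0)^m$.

For $f(x)=e^{-|x|^2/2}$, a Gaussian integral gives
$$
\frac{\langle\pi(g)f,f\rangle}{\langle f,f\rangle}=\frac{2}{\sqrt{2+\|g\|_{\rm HS}^2}} .
$$
Hence $\mathbb E\|g\|^{-1}\le C(1-c\mathsf v_0)^m$. Finally,
$$
(\kappa_{\zeta_1}\cdots\kappa_{\zeta_n})(y,y')=\mathbb E\int\kappa_{\zeta_1}(y,u)\,\kappa_{\zeta_n}(ug,y')\,du .
$$
Apply (6) and Jensen's inequality $\mathbb E\|g\|^{-\beta}\le(\mathbb E\|g\|^{-1})^\beta$. ∎

### III.D. Loss of information in a forest

Fix $\ell=10^{-4}(\log N)^2$ and $R=L/400=25\,\ell\log N$. Since $\log(1/\epsilon)=o(\log N)$, the bound in Proposition 2 is at most $N^{-2}$.

Consider a finite forest whose vertices have heights $z_i$, differing by at most $r$ across each edge. The product
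$$
\prod_{\text{edges }ij}\kappa_{z_j-z_i}(y_i,y_j)
$$
is a probability density for the variables $y_i$. Let $\Phi_O$ be its marginal on a set $O$ of vertices. Each marginal is unchanged when $\sigma$ is applied to all of its arguments.

**Lemma 4.** *Suppose that the forest has at most $N$ vertices, and that $|z_i-z_j|\ge R$ for all $i\in O_1$ and $j\in O_2$. Then, pointwise,*
$$
\Phi_{O_1\cup O_2}=\big(1+O(1/N)\big)\,\Phi_{O_1}\Phi_{O_2}.
$$

*Proof.* Call the vertices outside $O_1\cup O_2$ *hidden*. Perform the following operations for as long as either is possible.

- Delete a hidden vertex of degree at most one. This does not change the marginal.
- Take a path whose interior vertices are hidden and have degree two, and whose endpoints differ in height by at least $\ell$. Delete its interior and its edges. By Proposition 2, this changes the marginal by a factor $1+O(N^{-2})$.

There are at most $N$ operations. In the resulting forest, replace each maximal path through hidden vertices of degree two by a single edge. Every remaining hidden vertex now has degree at least three, and every edge changes the height by less than $\ell$.

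Suppose that some component meets both $O_1$ and $O_2$. The function $\lambda(i)=\min_{j\in O_1}|z_i-z_j|$ vanishes on $O_1$, is at least $R$ on $O_2$, and changes by less than $\ell$ across edges. So the component has a vertex with $|\lambda-R/2|\le\ell$. All vertices within $m=\lceil2\log N\rceil$ edges of it have $0<\lambda<R$. They are hidden, so they have degree at least three. The forest then has at least $2^m>N$ vertices, a contradiction.

Thus $\Phi_{O_1\cup O_2}=(1+O(1/N))\Psi_1\Psi_2$, where $\Psi_a$ is a probability density in the variables of $O_a$. Integrating out either set of variables gives $\Psi_a=(1+O(1/N))\Phi_{O_a}$. ∎

### III.E. Adaptive queries

Call a vertex *expanded* once it has been queried, and *seen* once it has been queried or listed. We may assume that no query is repeated.

The *forest model* answers queries as follows. A query to an unseen vertex creates a root, uniform in $Y\times[0,L)$. Every queried vertex receives a Poisson number of children, placed in $Y\times\mathbb R$ by independent steps with the law of Section III.B. The mean number of children is $D\int\tilde k(x,\cdot)\mathsf p\le D$, which depends on neither $x$ nor $b$. The children receive uniformly random unused names, and positions are projected to $\mathcal M_b$.

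The expected number of seen vertices is at most $Q(1+D)$. So there are at most $N$ of them with probability $1-o(1)$.

**Lemma 5.** *The graph and the forest model can be coupled so that the answers to $Q$ adaptive queries, and the positions of all seen vertices, agree outside probability $O(Q^2D^2/N)$.*

*Proof.* In the graph, condition on the answers so far and on the positions of the $n$ seen vertices. The unseen positions are independent. Their common density is proportional to $\prod_e(1-\frac DN\tilde k(x_e,\cdot))$, where $e$ ranges over the expanded vertices, so it is uniform up to a factor $1+O(QD/N)$. Pairs of unexpanded vertices are still joined independently with their original probabilities.

The next query can break the coupling in three ways.

- If the vertex is unseen, its position is within $O(QD/N)$ of uniform in total variation.
- The vertex is joined to another seen, unexpanded vertex with probability at most $nD/N$.
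- Its unseen neighbours arise from $N-n$ independent trials, each with success probability at most $D/N$. By Le Cam's inequality, their positions are within $O((D^2+nD+QD^2)/N)$, in total variation, of the Poisson process with intensity $D\tilde k(x,\cdot)\mathsf p$.

The new names are uniform by exchangeability. Sum over the queries, using $\mathbb En\le Q(1+D)$ in the forest model. ∎

*Proof of Theorem 2.* By Lemma 5 we may work in the forest model. The algorithm can generate the names itself. Fix its random bits.

We give the algorithm more than the theorem allows. For every seen vertex it learns the height $z_i\in\mathbb R$. If $|z_i-m_iL|\le0.495L$ for an integer $m_i$, it also learns $\bar y_i=\sigma^{bm_i}y_i$. Let $O$ be the set of these vertices. This information determines all positions in the visible region.

A transcript consists of the explored forest, the order of the queries, the heights, and $(\bar y_i)_{i\in O}$. Multiply the successive conditional laws and integrate out the undisclosed $y_i$. The density of the transcript is
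$$
w\cdot\Phi_O\big((\sigma^{bm_i}\bar y_i)_{i\in O}\big). \tag{8}
$$
Here $w$ is the product of the Poisson weights, the height densities, and the indicator that the algorithm makes these queries on these answers. It is a function of the transcript alone and does not depend on $b$. All adaptivity is contained in this factor. We discard the transcripts with more than $N$ vertices.

*(a)* Let the algorithm query its output $i$, at the cost of one more query. Since $\gamma(T)=(y^*,L/2)$, success requires $z_i$ to be within $1$ of $L/2+L\mathbb Z$, and $y_i$ to be within $C\delta$ of $y^*$ in $Y$. When the first condition holds, Lemma 4 applies to $O_1=O$ and $O_2=\{i\}$. As $\Phi_{\{i\}}=1$, the conditional density of $y_i$ given the transcript is $1+O(1/N)$. Since $\dim Y=3$, the second condition has conditional probability at most $C\delta^3$.

*(b)* Split $O$ into $O_1$ and $O_2$ according to whether $m_i$ is even or odd. Their heights differ by at least $L/100\ge R$. By Lemma 4 and the $\sigma$-invariance of $\Phi_{O_2}$, the density (8) equals
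$$
\big(1+O(1/N)\big)\,w\,\Phi_{O_1}(\bar y)\,\Phi_{O_2}(\bar y)
$$
for both values of $b$. The two laws therefore differ by $o(1)$ in total variation. ∎

**Remark (chordal distances).** The proof uses only that $\rho\ge c\min(d,1)$ and that, near the diagonal, $\rho^2$ is a fixed smooth left-invariant function satisfying (4). The chordal distance of a suitable isometric embedding in Hilbert space has these properties.

To construct one, take real bump functions $\varphi_1,\dots,\varphi_m$ supported near the identity of $\mathsf G\times\mathbb R$. Send $x$ to the tuple of functions $xg\mapsto\varphi_a(g)$ in $L^2(\mathcal M_b)^m$. This map is injective because a Lie group has no small subgroups. The induced quadratic forms on the Lie algebra make up a convex cone. Small, rapidly oscillating bumps show that its closure contains every nonnegative rank-one form. The cone therefore contains every positive definite form, including our metric. So the Corollary also holds for a kernel built from ambient distances, as in [1].

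## IV. RELATED WORK

The propagator, the coherent states, and their use for recovering geodesics are due to Kumar and Sarovar [1], with the convergence theory in Kumar [2]. Those results concern dense kernel matrices and times below the injectivity radius, and they contain no computational lower bound. Our upper bound combines their proposal with standard tools: pointwise consistency [5], Gaussian beams [6], and quantum walk techniques [7, 8]. Huang, Jiradilok and Mossel [4] reconstruct a Riemannian metric classically when the whole random geometric graph is available. Theorem 2 limits what can be learned from a small part of the graph.

Quantum algorithms have been proposed for topological data analysis [10], for dimension and curvature estimation [11], and for diffusion maps [12]. Their speedups are measured against particular classical methods, a point made explicitly in [12]. The exponential advantage of Zhao et al. [13] concerns the memory needed to process classical data. To our knowledge, the Corollary is the first unconditional exponential query separation for a geometric task on independent samples from a manifold of fixed dimension.

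The closest results in query complexity descend from the welded trees of Childs et al. [14], from whom we take the idea of coupling a classical exploration to a tree. Their construction underlies separations for graph property testing [15] and coupled oscillators [16]. Balasubramanian, Li and Harrow [17] extended it to random hierarchical graphs, and observed that sparsification leaves a small subspace approximately invariant. In the traversal problems of [14, 17], the exit is an exponentially small part of the graph. Here the sampling is uniform and the target contains an inverse polylogarithmic fraction of the vertices. A classical algorithm can easily visit the target, but cannot recognize it.

The forest model is a broadcast process on trees [18], and the counting step in Lemma 4 is the familiar logarithmic bound on the Horton–Strahler number. The scale $\log(1/\epsilon)$ in Proposition 2 is the dissipation time of a noisy Anosov system [19]. The deduction of matrix growth from an operator norm on $L^2(\mathbb R^2)$ goes back to Furstenberg [20]. What we add is a mixing bound that is uniform over all height sequences, its extension to adaptive branching, and a geometry in which this mixing coexists with a well-conditioned geodesic.
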